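\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Rating Dynamics in Peer Review:\\ Matching Rules That Converge at Every Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A peer review system can reward careful reviewing by rating its reviewers and giving better reviews to the better rated. Xiao, D\"orfler and van der Schaar stated that, under any ``desirable'' matching rule, best responses converge to a conjectural equilibrium if the step size of the rating update is small enough. However, equilibrium review quality vanishes with the step size, and we show by example that their statement needs an additional hypothesis.

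We give a condition on the matching rule, \emph{box stability}, which yields convergence for \emph{every} step size and all admissible costs. For smooth rules with positive marginal benefits, the condition is also necessary once delays and partial adjustments are allowed. The baseline rule of Xiao et al.\ satisfies it when every agent has an identical peer with the same initial rating. We also construct two rules that need no identical peers and converge from all positive initial ratings to a \emph{unique} positive equilibrium. For costs that grow at least quadratically, the first converges at a geometric rate independent of the population. The second fills spare reviewing capacity with calibration tasks. For such costs, linear benefits and at least two agents of each type, it attains a fraction arbitrarily close to $3/4$ of the best equilibrium quality under any desirable rule. No anonymous desirable rule guarantees a larger fraction from all positive initial ratings.
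\end{abstract}

\section{Introduction}
Online courses and academic journals receive far more work than their staff can evaluate, so they ask the participants to evaluate one another. The organizer knows neither how capable each reviewer is (adverse selection) nor how hard each reviewer works (moral hazard). Xiao, D\"orfler and van der Schaar \cite{XDS} proposed to treat both problems with ratings and repeated matching. Each report on a reviewer moves its rating by a step of size $\mu$, and ratings determine who reviews whom.

Their main result \cite[Theorem 1]{XDS} concerns \emph{desirable} rules, under which workloads are fixed and each agent's benefit is concave and increasing in its own rating.\footnote{All statement numbers, and all our comments on \cite{XDS}, refer to the arXiv version of November 2014.} It states that for every such rule and every initial profile there is $\bar\mu>0$ such that best responses converge to a conjectural equilibrium (CE) whenever $\mu\le\bar\mu$.

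This leaves three difficulties. First, the step size is also the strength of the incentive, and all equilibrium qualities tend to zero as $\mu\to0$. Second, the limit depends on the initial ratings and carries no quality guarantee; finding the best matching rule is posed as an open problem in \cite{XDS}. Third, desirability is verified there for only one rule, and only when every agent has an identical peer. Our results address all three.
\begin{itemize}
\item Theorem~\ref{thm:main} replaces the small step size by a condition on the rule that involves neither $\mu$ nor the costs. For smooth rules with positive marginal benefits, this condition characterizes convergence under delays and partial adjustments.
\item Some added hypothesis is unavoidable, because \cite[Theorem 1]{XDS} fails as stated (Proposition~\ref{prop:counter}). Under Lipschitz and strong convexity assumptions we recover it with an explicit threshold (Proposition~\ref{prop:small}).
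\item With identical peers, the baseline rule of \cite{XDS} converges for every $\mu\in(0,1]$ (Theorem~\ref{thm:base}).
\item Without identical peers, two new rules converge for every $\mu$, and from all positive initial ratings, to a unique positive CE. Under further assumptions on the population, one has an explicit rate and tolerates biased reports (Theorem~\ref{thm:sqrt}). The other, which uses calibration tasks, approaches the best worst-case quality ratio, $3/4$, for linear benefits (Theorem~\ref{thm:thr}).
\end{itemize}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:conv} treats general rules, and Section~\ref{sec:design} treats three specific ones. Section~\ref{sec:ex} compares them on an example, and Section~\ref{sec:end} concludes. Proofs are in the appendices.

\section{Related Works}\label{sec:rel}
\subsection{Ratings and Endogenous Matching}
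The model, the equilibrium notion and the baseline rule are taken from \cite{XDS}, which is the closest work. We know of no later improvement of its convergence theorem. Ahuja and van der Schaar \cite{AS} obtain efficiency guarantees for repeated matching with hidden types and efforts, but their mechanism uses payments. Here the only reward is the reviewing done by others.

\subsection{Convergence of Best Responses}
Bounding a trajectory between its lower and upper limits is a classical method for games with complementarities \cite{MR}, and nested boxes play the same role for asynchronous iterations \cite{Ber}. For linear iterations with delays, Chazan and Miranker \cite{CM} found an exact spectral condition. Our argument belongs to this tradition, but it assumes neither complementarity nor contraction, and it allows a continuum of equilibria. Ghosh \cite{Gho} gives many convergence and non-convergence results for concave games in continuous time, whereas we study discrete steps of any size. The inequality behind our square-root rule is a form of the two-sided scalability of Sung and Leung \cite{SL}, which extends the framework of Yates \cite{Yat}.

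\subsection{Allocation Rules}
The square-root rule combines a Tullock lottery \cite{Tul} with rebates that do not depend on the recipient's own action, as in \cite{Cav}. The threshold rule borrows its layered structure from serial cost sharing \cite{MS}. The constant $3/4$ also appears in selfish routing \cite{RT} and proportional allocation \cite{JT}, and we use an elementary quadratic inequality familiar from that literature. Those results concern total delay and welfare. Ours concerns the supply of a resource that the agents themselves produce.

\section{Model}\label{sec:model}
\subsection{Basic Setup}
There are $N$ agents with rating profile $\theta\in\R_+^N$. In each time slot every agent submits a product. A \textbf{matching rule} gives the probability $m_{ij}(\theta)$ that agent $j$ reviews the product of agent $i\ne j$. A product may receive several reviews or none, and benefits add up. The rule is \emph{anonymous} if relabeling the agents relabels $m$ in the same way.

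An effort $e\in[0,e_j^{\max}]$, where $e_j^{\max}>0$, costs reviewer $j$ the amount $c_j(e)$ per product and yields quality $y=q_j(e)$. The author $i$ receives $b_i(y)$ and reports $y$. If $j$ has reviewed, its rating becomes $(1-\mu)\theta_j+\mu y$. We allow any \textbf{step size} $\mu\in(0,1]$. The functions $c_i,q_i,b_i$ are unknown to the designer and satisfy the standing assumption of \cite{XDS}.

\begin{assumption}\label{as}
The functions $c_i,q_i,b_i$ are strictly increasing on $\R_+$ and vanish at $0$. The cost $c_i$ is $C^2$ and strictly convex with $c_i'(0)=0$. The functions $q_i\in C^2$ and $b_i\in C^1$ are concave, with finite derivatives at $0$.
\end{assumption}

\subsection{Payoffs and Equilibrium}
\begin{definition}[Desirable Rules \cite{XDS}]
A rule is \emph{desirable} if $\sum_{i\neq j}m_{ij}(\theta)=M>0$ for all $j$ and $\theta$, and each
\[
V_i(x;\theta)=\frac1M\sum_{j\ne i}m_{ij}(x,\theta_{-i})\,b_i(\theta_j)
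\]
is continuous, concave and nondecreasing in $x\ge0$.
\end{definition}

Agent $i$ has a discount factor $\delta_i\in(0,1)$. It conjectures that a next rating $x$ is worth $\alpha_iMV_i(x;\theta)+\beta_i$, where $\alpha_i>0$. It maximizes $1-\delta_i$ times its current expected payoff plus $\delta_i$ times this conjecture, and then resets $\beta_i$ so that the conjecture equals the current expected payoff. Put
\[
C_i(y)=\frac{1-\delta_i}{\delta_i\alpha_i}\,c_i\big(q_i^{-1}(y)\big),\qquad \bar q_i=q_i(e_i^{\max}).
\]
Then $C_i'$ is continuous and strictly increasing with $C_i'(0)=0$. We call $\bar q_i$ the \emph{capacity} and $(C_i,\bar q_i,b_i)$ the \emph{type} of agent $i$. After constants are dropped, the chosen quality is
\begin{equation}\label{eq:br}
Y_i(\theta)=\arg\max_{0\le y\le\bar q_i}\Big\{V_i\big((1-\mu)\theta_i+\mu y;\theta\big)-C_i(y)\Big\}.
\end{equation}

A CE requires optimal efforts, ratings equal to qualities, and correct conjectures. The last requirement only determines $\beta_i$. We therefore identify a CE with a profile satisfying $\theta_i=Y_i(\theta)$ for all $i$. A profile is \emph{positive} if all its entries are positive.

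\subsection{The Design Problem}
For a given population and step size, let $\OPT$ be the supremum of $\sum_i\theta_i$ over all CEs of all desirable rules, including rules tailored to the population. At any CE of a desirable rule we have (see Appendix~\ref{app:br})
\begin{equation}\label{eq:budget}
\sum_i\frac{\theta_i\,C_i'(\theta_i)}{b_i'(0)}\le\mu\sum_i\theta_i .
\end{equation}
Since $\theta_i\le\bar q_i$, it follows that $\OPT\to0$ as $\mu\to0$. The designer therefore wants a rule that converges for large $\mu$ and comes close to $\OPT$ without knowledge of the types.

Our quantitative bounds assume \emph{regular} costs, meaning that $C_i'(y)/y$ is nondecreasing. Examples are multiples of $y^p$ with $p\ge2$. Convergence and uniqueness do not need this assumption.

\section{Convergence to Conjectural Equilibria}\label{sec:conv}
In the \emph{standard dynamics} of \cite{XDS}, each agent plays $Y_i(\theta^t)$, and its rating is updated if it has reviewed. We study a larger class of trajectories. A \textbf{run} starts with finitely many initial profiles $\theta^{-D},\dots,\theta^0$ and continues by
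\begin{equation}\label{eq:run}
\theta_i^{t+1}=\theta_i^t+\lambda_i^t\,\mu\,\big(Y_i(\hat\theta^{i,t})-\theta_i^t\big),\qquad \lambda_i^t\in[0,1],\quad\sum_t\lambda_i^t=\infty .
\end{equation}
The observed profile $\hat\theta^{i,t}$ has $i$th entry $\theta_i^t$ and $j$th entry $\theta_j^{\tau_{ij}(t)}$, where $-D\le\tau_{ij}(t)\le t$ and $\tau_{ij}(t)\to\infty$. Thus information may be stale, and adjustments may be partial or skipped. The standard dynamics are almost surely a run, because in each slot an agent reviews with conditional probability at least $M/N$. Every run is bounded by the largest initial rating or capacity.

Let $\Omega$ be $\R_+^N$ or $(0,\infty)^N$. A desirable rule is \emph{continuous on $\Omega$} if every $V_i$ is continuous on $\R_+\times\Omega$. It is \emph{smooth} if it is continuous on $(0,\infty)^N$ and the marginal benefits $s_i=\partial_xV_i$ exist and are jointly continuous for positive $x$ and $\theta$. We write $\partial^\pm$ for one-sided derivatives in $x$.

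For a box $B=\prod_j[l_j,u_j]\subset\Omega$, let $B^\xi$ be the set of points of $\Omega$ within sup-distance $\xi$ of $B$. When $l_i<u_i$, define
\begin{align*}
\overline s_i(B)&=\lim_{\xi\downarrow0}\ \sup\{\partial^-V_i(x;\theta):\ \theta\in B^\xi,\ x>\theta_i,\ x\ge u_i-\xi\},\\
\underline s_i(B)&=\lim_{\xi\downarrow0}\ \inf\{\partial^+V_i(x;\theta):\ \theta\in B^\xi,\ 0\le x<\theta_i,\ x\le l_i+\xi\}.
\end{align*}
The first is the largest marginal benefit of an agent climbing to the top of its range. The second is the smallest marginal benefit of an agent descending to the bottom.

\begin{definition}[Box Stability]
A desirable rule is \emph{box-stable on $\Omega$} if every box $B\subset\Omega$ other than a single point has an agent $i$ with $l_i<u_i$ and $\overline s_i(B)\le\underline s_i(B)$.
\end{definition}

For a smooth rule, $s_i$ does not depend on $\theta_i$, and the required inequality becomes
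\begin{equation}\label{eq:box}
s_i(u_i;\theta)\le s_i(l_i;\theta')\qquad\text{for all }\theta,\theta'\in B .
\end{equation}
Concavity already gives \eqref{eq:box} when $\theta=\theta'$. Box stability asks that it hold throughout the box for at least one agent.

\begin{theorem}[Convergence]\label{thm:main}
Fix the benefit functions, a desirable rule and any $\mu\in(0,1]$.
\begin{enumerate}
\item If the rule is continuous and box-stable on $\Omega$, then for all costs and capacities, every run that stays in a compact subset of $\Omega$ converges to a CE. When $\Omega=\R_+^N$, this covers every run.
\item If the rule is smooth and box-stable on $(0,\infty)^N$, there is at most one positive CE.
\item If the rule is smooth, all $s_i$ are positive, and it is not box-stable on $(0,\infty)^N$, then for some costs and capacities there is a nonconstant periodic run with positive ratings and bounded delays.
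\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

\begin{remark}[Role of the Step Size]
Consider a smooth rule with positive marginal benefits, and runs bounded away from zero. If all such runs converge for all costs and capacities at one step size, then they do so at every step size. The converse in part 3 uses delays and partial adjustments, and we do not claim it for the standard dynamics alone.
\end{remark}

Desirability by itself does not give convergence, even for the standard dynamics with small steps.

\begin{proposition}\label{prop:counter}
There are three identical agents with linear benefits and quadratic costs, and an anonymous desirable rule continuous on $\R_+^3$, with the following property. For all but countably many $\mu\in(0,1)$, the standard dynamics converge from at most countably many initial profiles in $[1,2]^3$.
\end{proposition}

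In particular, some initial profile fails to converge along a sequence of step sizes tending to zero, contrary to \cite[Theorem 1]{XDS}. The proof in \cite{XDS} takes the Lipschitz constants of the best responses to be finite and to vanish with $\mu$, which desirability does not imply. With explicit assumptions of this kind, the small-step statement holds for all runs.

\begin{proposition}\label{prop:small}
Let a desirable rule be continuous on $\R_+^N$, with $V_i$ differentiable in $x>0$ and
$|\partial_xV_i(x;\theta)-\partial_xV_i(x;\theta')|\le\sum_jL_{ij}|\theta_j-\theta_j'|$ for constants $L_{ij}\ge0$.
Suppose that $C_i''\ge\kappa_i>0$, and let $\rho$ be the spectral radius of $G=(L_{ij}/\kappa_i)$. If $\mu\rho<1$, every run converges to a CE.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:main}.

\section{Design of Matching Rules}\label{sec:design}
None of the following rules uses any information about the agents' types.

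\subsection{The Baseline Matching Rule}
The baseline rule of \cite{XDS} matches agents of equal rating among themselves. An agent with a rating of its own is assigned to the next higher or the next lower rating, with probabilities that make the reviewer's expected rating equal to its own. At the bottom, receiving no review counts as rating $0$. An agent alone at the top is assigned to the second highest rating.

\begin{theorem}\label{thm:base}
Suppose that every agent shares its type and its initial rating with another agent. Under the baseline rule, the standard dynamics converge to a CE for every $\mu\in(0,1]$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:design}.\end{IEEEproof}

This removes the step size restriction from the convergence claim of \cite[Theorem 2]{XDS}, whose proof uses the same hypothesis on peers. An oscillation at $\mu=0.5$ is reported in the simulations of \cite{XDS}. It cannot occur in the exact dynamics under these assumptions.

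\subsection{The Square-Root Matching Rule}
Let $N\ge3$, $M\in(0,1]$ and $h:\R_+^2\to[0,1]$. In the \emph{pairwise rule} given by $h$, reviewer $j$ is active with probability $M$. An active reviewer draws a uniformly random author $i\ne j$ and keeps that author with probability $h(\theta_i,\theta_j)$. Otherwise it serves a uniformly random third agent. Thus
\[
m_{ij}=\frac{M}{N-1}\Big[h(\theta_i,\theta_j)+\frac1{N-2}\sum_{k\ne i,j}\big(1-h(\theta_k,\theta_j)\big)\Big].
\]
Every workload is exactly $M$, and every product receives at most $2M$ reviews in expectation. Up to a term independent of $x$,
\begin{equation}\label{eq:pair}
V_i(x;\theta)=\frac1{N-1}\sum_{j\ne i}h(x,\theta_j)\,b_i(\theta_j).
\end{equation}
The \textbf{square-root rule} takes $h(x,v)=\sqrt x/(\sqrt x+\sqrt v)$ for $v>0$, and $h(x,0)=1$.

\begin{theorem}\label{thm:sqrt}
Let $N\ge3$ and $\mu\in(0,1]$.
\begin{enumerate}
\item For every population, the square-root rule is desirable and has a unique positive CE $\theta^*$. Every run with positive initial profiles converges to $\theta^*$.
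\item Let costs be regular and $M=1$. Consider the standard dynamics from a positive profile, with each report $y$ replaced by an arbitrary number in $[y/\nu,\nu y]$, where $\nu\ge1$ and agents still use \eqref{eq:br}. Then $\Lambda_t=\max_i\max\{\theta_i^t/\theta_i^*,\theta_i^*/\theta_i^t\}$ satisfies
\[
\Lambda_t\le\nu^{5/2}+(1-2\mu/5)^t\Lambda_0 .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:design}.\end{IEEEproof}

With accurate reports ($\nu=1$), this is geometric convergence at a rate that improves with the step size and does not depend on the population.

\subsection{The Threshold Matching Rule}
The square-root rule hands out many reviews regardless of merit, which weakens incentives. Our last rule pays for each increment of rating, at level $x$, with reviews by agents rated above $x$.

In this subsection we allow $\sum_im_{ij}\le M$. The remaining workload is filled with \emph{calibration products}, whose reviews are scored but benefit nobody. Formulas \eqref{eq:br} and \eqref{eq:budget} and Theorem~\ref{thm:main} are unchanged, and we grant the same option to the rules that define $\OPT$. Remark~\ref{rem:cal} shows how to do without it.

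Fix $\varepsilon\in(0,1)$, and put $M=1$, $r=1+\varepsilon$ and $\omega=\varepsilon/N^2$. Define
\begin{gather*}
T_i=\max_{j\ne i}\theta_j,\qquad J_i(v)=\{j\ne i:\theta_j\ge\min(v,T_i)\},\qquad
p_{ij}(x)=\frac1\omega\int_1^{1+\omega}\frac{\mathbf 1\{j\in J_i(\zeta x)\}}{|J_i(\zeta x)|}\,d\zeta,\\
\psi(z)=r^{-2}\min\Big\{1,\ \frac1{rz},\ \frac{(r-z)_+}{\varepsilon rz}\Big\},\qquad\psi(0)=r^{-2}.
\end{gather*}
The \textbf{threshold rule} is
\[
m_{ij}(\theta)=\frac1{\theta_j}\int_0^{\theta_i}\psi(x/T_i)\,p_{ij}(x)\,dx,
\]
with $m_{ij}=0$ if $\theta_j=0$. The average over $\zeta$ removes kinks at ties. The factor $\psi$ is close to $1$ below the top rating and gives the best agent a reason to go slightly beyond it.

Let $\bar q=\max_i\bar q_i$ and $\gamma=\min_i b_i(\bar q)/(\bar q\,b_i'(0))$. For linear benefits, $\gamma=1$.

\begin{theorem}\label{thm:thr}
Let $N\ge2$ and $\mu\in(0,1]$, and allow calibration products.
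\begin{enumerate}
\item For every population, the threshold rule is desirable and has a unique positive CE $\theta^*$. Every run with positive initial profiles converges to $\theta^*$.
\item If costs are regular and every type occurs at least twice, then
\[
\sum_i\theta_i^*\ge\frac{3\gamma}{4(1+\varepsilon)^3}\,\OPT .
\]
\item Let $N=3n$ with $n\ge2$, and let $\xi\in(0,1)$. For every anonymous rule that is desirable for linear benefits, there are a population and a run with $\sum_i\theta_i^t\le\frac{3}{4-\xi}\OPT$ for all $t$. The population has linear benefits, quadratic costs and at least two agents of each type. The run has a common positive initial rating, no delays and all $\lambda_i^t=1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:design}.\end{IEEEproof}

For linear benefits, regular costs and repeated types, parts 2 and 3 answer the question of the best matching rule in a worst-case sense. The supremum of the ratios that anonymous desirable rules can guarantee, over all such populations and all positive initial ratings, is exactly $3/4$.

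\begin{remark}[Avoiding Calibration]\label{rem:cal}
Split the agents into two fixed groups of size at least two. Apply the threshold rule within each group, and spend spare workload on uniformly random products of the other group. These extra reviews do not depend on the recipient's rating, so they do not affect best responses. The resulting rule is desirable in the original sense, though not anonymous. Part 1 holds for it, and so does part 2 if every agent's type recurs in its own group.
\end{remark}

\section{Illustrative Results}\label{sec:ex}
Let $b_i(v)=v$, $C_i(y)=y^2/(2w_i)$ and $\bar q_i\ge w_i$, with every type occurring at least twice. By \eqref{eq:budget} and the Cauchy--Schwarz inequality, $\OPT\le\mu\sum_iw_i$.

Under the baseline rule, $V_i(x;\theta)=\min\{x,\max_j\theta_j\}$. From a common initial rating above $\mu\max_iw_i$, the ratings tend to $\mu w_i$. From one below $\mu\min_iw_i$ they never move, however low it is. Under the threshold rule, \eqref{eq:low} below gives $\theta_i^*\ge r^{-3}\mu w_i$. For $\varepsilon=0.01$ the limit exceeds $97\%$ of $\OPT$ from every positive start. Under the square-root rule with all $w_i=w$, the limit is $\theta_i^*=\mu w/8$. These limits are proportional to $\mu$, so restricting the step size causes a proportional loss of quality.

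\section{Conclusion}\label{sec:end}
Convergence of the rating dynamics does not require weak incentives. Box stability gives convergence at every step size, and it is compatible with a unique positive equilibrium and, in the setting of Theorem~\ref{thm:thr} with linear benefits, with a nearly optimal worst-case quality guarantee. Our guarantee degrades with the curvature of the benefits, and the best ratio for general concave benefits remains open. So does the best ratio when each product may receive at most one review.

\appendices
\section{Properties of Best Responses}\label{app:br}
The objective in \eqref{eq:br} is strictly concave. With $x=(1-\mu)\theta_i+\mu y$, a feasible $y$ therefore equals $Y_i(\theta)$ if and only if
\begin{align}
y>0&\ \Longrightarrow\ C_i'(y)\le\mu\,\partial^-V_i(x;\theta),\label{eq:up}\\
y<\bar q_i&\ \Longrightarrow\ C_i'(y)\ge\mu\,\partial^+V_i(x;\theta).\label{eq:down}
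\end{align}
We call $x$ the \emph{target}. It lies between $\theta_i$ and $y$, and in a run the next rating lies between $\theta_i$ and $x$.

At a CE, \eqref{eq:up}, concavity and $V_i(0;\theta)\ge0$ give
\[
\theta_iC_i'(\theta_i)\le\mu V_i(\theta_i;\theta)\le\frac{\mu\, b_i'(0)}M\sum_{j\ne i}m_{ij}(\theta)\,\theta_j .
\]
Dividing by $b_i'(0)$ and summing over $i$ proves \eqref{eq:budget}.

\begin{lemma}\label{lem:osc}
Let a run stay in a compact subset of $\Omega$, and let $B$ be the box with $l_i=\liminf_t\theta_i^t$ and $u_i=\limsup_t\theta_i^t$. If $l_i<u_i$, then $u_i\le\bar q_i$ and
\[
\mu\,\underline s_i(B)\le C_i'(l_i)<C_i'(u_i)\le\mu\,\overline s_i(B).
\]
\end{lemma}
\begin{IEEEproof}
Fix $0<\xi<(u_i-l_i)/2$. Since $\tau_{ij}(t)\to\infty$, we have $\hat\theta^{i,t}\in B^\xi$ for all large $t$. There are arbitrarily large $t$ with $\theta_i^t<u_i-\xi\le\theta_i^{t+1}$. At such a time the quality and the target satisfy $\bar q_i\ge y\ge x\ge u_i-\xi>\theta_i^t$. By \eqref{eq:up},
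\[
C_i'(u_i-\xi)\le C_i'(y)\le\mu\,\partial^-V_i(x;\hat\theta^{i,t}).
\]
Letting $\xi\downarrow0$ gives $u_i\le\bar q_i$ and the last inequality of the lemma.

There are also arbitrarily large $t$ with $\theta_i^t>l_i+\xi\ge\theta_i^{t+1}$. Then $y\le x\le l_i+\xi<\bar q_i$ and $x<\theta_i^t$. By \eqref{eq:down}, $C_i'(l_i+\xi)\ge\mu\,\partial^+V_i(x;\hat\theta^{i,t})$. Letting $\xi\downarrow0$ gives the first inequality. The middle one holds because $C_i'$ is strictly increasing.
\end{IEEEproof}

\begin{lemma}\label{lem:limit}
If the rule is continuous on $\Omega$ and a run converges to $\theta^*\in\Omega$, then $\theta^*$ is a CE. In the standard dynamics, efforts and conjectures also converge to their equilibrium values.
\end{lemma}
\begin{IEEEproof}
The maximizer in \eqref{eq:br} is unique and the objective is jointly continuous, so $Y_i$ is continuous. Hence $Y_i(\hat\theta^{i,t})-\theta_i^t\to Y_i(\theta^*)-\theta_i^*$. If this limit were nonzero, \eqref{eq:run} and $\sum_t\lambda_i^t=\infty$ would make $\theta_i^t$ unbounded. So $\theta^*$ is a CE, and the efforts tend to $e_i^*=q_i^{-1}(\theta_i^*)$.

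Qualities and ratings have the same limit and $m$ is bounded. The current expected payoff is therefore $MV_i(\theta_i^t;\theta^t)-Mc_i(e_i^*)+o(1)$, which tends to the equilibrium payoff. Hence $\beta_i^t$ tends to the value that makes the conjecture correct.
\end{IEEEproof}

\begin{lemma}\label{lem:pos}
Let the rule be smooth. Suppose that for each $Q>0$ there is $c_Q>0$ with $s_i(\eta;\theta)\ge c_Q$ for all $i$, all $\eta\in(0,Q]$ and all $\theta\in[\eta,Q]^N$. Then every run with positive initial profiles stays in a compact subset of $(0,\infty)^N$.
\end{lemma}
\begin{IEEEproof}
Let $Q$ bound all initial ratings and capacities. Choose $\eta>0$ below all of them, with $C_i'(\eta)<\mu c_Q$ for all $i$. Suppose that all ratings so far lie in $[\eta,Q]$. A target $x<\eta$ would give $y\le x<\eta$ and $C_i'(y)<\mu c_Q\le\mu\,\partial^+V_i(x;\hat\theta^{i,t})$, contradicting \eqref{eq:down}. So the next ratings also lie in $[\eta,Q]$.
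\end{IEEEproof}

\section{Proofs of Results in Section~\ref{sec:conv}}\label{app:main}
\emph{Proof of Theorem~\ref{thm:main}:}

\emph{Part 1.} By Lemma~\ref{lem:osc}, every agent with $l_i<u_i$ has $\underline s_i(B)<\overline s_i(B)$. Box stability forces $B$ to be a point, and Lemma~\ref{lem:limit} applies. This argument uses only the continuity of $V_i$ and its concavity in $x$, so it remains valid if $V_i(x;\theta)$ also depends on $\theta_i$.

\emph{Part 2.} Suppose that $\theta\ne\theta'$ are positive CEs, and let $B$ be the smallest box containing both. Take $i$ with $l_i<u_i$ satisfying \eqref{eq:box}, and label the equilibria so that $\theta_i=u_i$ and $\theta_i'=l_i$. Then \eqref{eq:up} and \eqref{eq:down} give
$C_i'(u_i)\le\mu s_i(u_i;\theta)\le\mu s_i(l_i;\theta')\le C_i'(l_i)$, a contradiction.

\emph{Part 3.} Let $B$ violate box stability, and let $I=\{i:l_i<u_i\}$, which is nonempty. For each $i\in I$ there are $\phi^i,\chi^i\in B$ with $s_i(u_i;\phi^i)>s_i(l_i;\chi^i)$. Fix $0<\xi<\min_jl_j$. For $i\in I$, set $\bar q_i=u_i+\xi$ and choose $C_i$ with
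\[
\mu s_i(l_i;\chi^i)<C_i'(l_i-\xi)<C_i'(u_i+\xi)<\mu s_i(u_i;\phi^i).
\]
For $j\notin I$, set $\bar q_j=l_j$ and choose $C_j$ with $C_j'(l_j)<\mu\min_{\theta\in B}s_j(l_j;\theta)$. Such an agent stays at $l_j$. We can take each marginal cost smooth, strictly increasing and zero at $0$, so Assumption~\ref{as} holds with $q_i(e)=e$.

Let $i\in I$ have rating $\theta_i\in[l_i,u_i]$. If it observes $\phi^i_{-i}$, then \eqref{eq:down} forces $x\ge u_i$ or $y=u_i+\xi$. Hence $x\ge\min\{u_i,\theta_i+\mu\xi\}$. If it observes $\chi^i_{-i}$, then \eqref{eq:up} forces $x\le l_i$ or $y<l_i-\xi$. Hence $x\le\max\{l_i,\theta_i-\mu\xi\}$.

Choose a finite grid in $[l_i,u_i]$ of mesh at most $\mu\xi$ that contains both endpoints and the $i$th entries of all $\phi^k$ and $\chi^k$. Let agent $i$ walk up and down its grid periodically, one point per slot. Let $D$ be the longest period, and use the same walks for the initial profiles. Every grid point of every agent occurs in any $D$ consecutive slots. So, with delays at most $D$, agent $i$ can observe $\phi^i_{-i}$ at each upward step and $\chi^i_{-i}$ at each downward step. By the previous paragraph, each step has the form \eqref{eq:run} with $\lambda_i^t\in(0,1]$. These weights are periodic, so their sum diverges. \hfill$\Box$

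\medskip
\emph{Proof of Proposition~\ref{prop:counter}:}
Let $\sigma:(0,\infty)\to[1,2]$ be continuous and piecewise linear, with finitely many pieces in each compact interval, and with slope at least $20/v^2$ in absolute value on each piece $[v,v']$. A sufficiently fine zigzag on each dyadic interval has these properties. Take $N=3$, $b_i(v)=v$, $C_i(y)=y^2/8$ and $\bar q_i=2$. Use the pairwise rule with $M=1$ and
\[
h(x,v)=\tfrac14\sigma(v)\min\{x/v,2\},\qquad h(x,0)=0 .
\]
Writing $\{i,j,k\}=\{1,2,3\}$, we have
\[
V_i(x;\theta)=\sum_{j\ne i}\Big[\frac{\theta_j}2+\frac{\sigma(\theta_j)}8\big(\min\{x,2\theta_j\}-\min\{\theta_k,2\theta_j\}\big)\Big],
\]
where a term with $\theta_j=0$ is zero. So the rule is desirable and continuous on $\R_+^3$. Every agent reviews in every slot.

Let $A$ be the $3\times3$ matrix with zero diagonal and all other entries $1/2$, and apply $\sigma$ entrywise. We claim that the closed set $S=\{\theta:\min_j\theta_j\ge\mu,\ \max_j\theta_j\le2\min_j\theta_j\}$, which contains $[1,2]^3$, is invariant, and that the dynamics on it are
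\[
F(\theta)=(1-\mu)\theta+\mu^2A\sigma(\theta).
\]
Replacing $\min\{x,2\theta_j\}$ by $x$ gives an upper bound on the objective in \eqref{eq:br}, maximized at $y=\mu(A\sigma(\theta))_i\le2$. Put $a=\min_j\theta_j$ and $a'=(1-\mu)a+\mu^2\in[\mu,a]$. Then $F_i(\theta)\in[a',2a']$, so $F(\theta)\in S$. Also $F_i(\theta)\le2\theta_j$ for all $j$, so the upper bound is exact at its maximizer. This proves the claim.

A fixed point satisfies $\theta^*=\mu A\sigma(\theta^*)\in[\mu,2\mu]^3$. The slopes of $\sigma$ next to its entries are thus at least $5/\mu^2$ in absolute value. The smallest singular value of $A$ is $1/2$. For $\theta$ near $\theta^*$, therefore,
\[
\|F(\theta)-\theta^*\|_2\ge\big(\tfrac52-(1-\mu)\big)\|\theta-\theta^*\|_2\ge\tfrac32\|\theta-\theta^*\|_2 .
\]
So the fixed points are isolated, hence at most countable, and an orbit converges only if it hits one in finite time.

The map $F$ has countably many affine pieces. Their linear parts are $(1-\mu)I+\mu^2A\Delta$, with $\Delta$ diagonal and independent of $\mu$. Each determinant is a polynomial in $\mu$ equal to $1$ at $\mu=0$. For all but countably many $\mu$, every piece is therefore injective, and every point has at most countably many preimages. Hence at most countably many orbits hit a fixed point. \hfill$\Box$

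\medskip
\emph{Proof of Proposition~\ref{prop:small}:}
Let $B$ be as in Lemma~\ref{lem:osc}, and put $d=u-l\ge0$. If $d_i>0$, concavity and the Lipschitz bound give $\overline s_i(B)-\underline s_i(B)\le\sum_jL_{ij}d_j$. The lemma then gives $\kappa_id_i\le\mu\sum_jL_{ij}d_j$, which also holds if $d_i=0$. Thus $d\le(\mu G)^nd\to0$, so $d=0$ and Lemma~\ref{lem:limit} applies. \hfill$\Box$

\section{Proofs of Results in Section~\ref{sec:design}}\label{app:design}
Throughout, $a_i(v)=b_i(v)/v$. This function is nonincreasing and at most $b_i'(0)$.

\medskip
\emph{Proof of Theorem~\ref{thm:base}:}
Group the agents by type and initial rating. By induction, the members of a group stay tied and review one product each per slot. We treat each group as one coordinate of $\theta$. When an agent considers a new rating, a peer remains at $\theta_i$. Hence $V_i(\cdot;\theta)$ is the linear interpolation of $b_i$ at $0$ and at all current ratings, \emph{including} $\theta_i$, and it is constant beyond the largest rating. Equivalently,
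\[
V_i(x;\theta)=\max\Big\{\sum_kp_kb_i(\theta_k):\ p\ge0,\ \sum_kp_k\le1,\ \sum_kp_k\theta_k\le x\Big\}.
\]
This function is concave, nondecreasing and $b_i'(0)$-Lipschitz in $x$. If $\|\theta-\theta'\|_\infty\le\xi$, then $V_i(x+\xi;\theta')\ge V_i(x;\theta)-b_i'(0)\xi$. So $V_i$ is jointly continuous. Moreover,
\[
V_i(x;\theta)\le b_i(x),\qquad V_i(\theta_i;\theta)=b_i(\theta_i).
\]

For $v<v'$, let $K(v,v')$ be the slope of the chord of $b_i$ over $[v,v']$. It is continuous and nonincreasing in each argument. Fix a box with $l_i<u_i$, a small $\xi$, and $\theta\in B^\xi$. If $x>\theta_i$ and $x\ge u_i-\xi$, then
\[
\partial^-V_i(x;\theta)\le\frac{V_i(x;\theta)-V_i(\theta_i;\theta)}{x-\theta_i}\le K(\theta_i,x)\le K\big((l_i-\xi)_+,u_i-\xi\big).
\]
If $x<\theta_i$ and $x\le l_i+\xi$, then
\[
\partial^+V_i(x;\theta)\ge\frac{V_i(\theta_i;\theta)-V_i(x;\theta)}{\theta_i-x}\ge K(x,\theta_i)\ge K(l_i+\xi,u_i+\xi).
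\]
Hence $\overline s_i(B)\le K(l_i,u_i)\le\underline s_i(B)$. Part 1 of Theorem~\ref{thm:main} applies to the grouped system on the closed orthant. \hfill$\Box$

\medskip
\emph{Proof of Theorem~\ref{thm:sqrt}:}

\emph{Part 1.} By \eqref{eq:pair}, at positive profiles,
\[
s_i(x;\theta)=\frac1{N-1}\sum_{j\ne i}a_i(\theta_j)H(x/\theta_j),\qquad H(z)=\frac1{2\sqrt z(1+\sqrt z)^2}.
\]
Since $H$ is positive and decreasing, and reviewers rated $0$ contribute nothing to $V_i$, the rule is desirable and smooth. We claim that for $R\ge1$,
\begin{equation}\label{eq:scal}
s_i(Rx;\theta')\le s_i(x;\theta)\quad\text{whenever }\theta_j'/\theta_j\in[1/R,R]\text{ for all }j.
\end{equation}
Fix $j$ and put $c=\max\{1,\theta_j/\theta_j'\}\le R$. Since $a_i$ is nonincreasing and $b_i$ is increasing, $a_i(\theta_j')\le c\,a_i(\theta_j)$. Also $Rx/\theta_j'\ge c^2x/\theta_j$. Since $\sqrt zH(z)$ is decreasing, $H(Rx/\theta_j')\le H(x/\theta_j)/c$. Multiplying these bounds proves \eqref{eq:scal}.

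In a positive box, choose $i$ maximizing $R=u_i/l_i$. Then \eqref{eq:scal} gives \eqref{eq:box}. Lemma~\ref{lem:pos} applies with $c_Q=\min_ia_i(Q)/8$. Parts 1 and 2 of Theorem~\ref{thm:main} now give convergence, existence and uniqueness.

\emph{Part 2.} Let $\Lambda\ge\nu^{5/2}$, and suppose that $\theta_j/\theta_j^*\in[1/\Lambda,\Lambda]$ for all $j$. Put $g=\Lambda^{3/5}$ and $s^*=s_i(\theta_i^*;\theta^*)$. The function $z^{3/2}H(z)$ is increasing, and $(\Lambda/g)^{3/2}=g$. With \eqref{eq:scal}, this gives
\[
s_i(g\theta_i^*;\theta)\le g\,s_i(\Lambda\theta_i^*;\theta)\le gs^*,\qquad
s_i(\theta_i^*/g;\theta)\ge s_i(\theta_i^*/\Lambda;\theta)/g\ge s^*/g .
\]
Let $y=Y_i(\theta)$, with target $x$. If both exceeded $g\theta_i^*$, then $\theta_i^*<\bar q_i$, and regularity would give
\[
C_i'(y)>gC_i'(\theta_i^*)=g\mu s^*\ge\mu s_i(x;\theta),
\]
contradicting \eqref{eq:up}. If both were below $\theta_i^*/g$, then
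\[
C_i'(y)<C_i'(\theta_i^*)/g\le\mu s^*/g\le\mu\,\partial^+V_i(x;\theta),
\]
contradicting \eqref{eq:down}. So $\min\{x,y\}\le g\theta_i^*$ and $\max\{x,y\}\ge\theta_i^*/g$.

Put $\Lambda'=(1-\mu)\Lambda+\mu\nu g$. Since $\nu g\le\Lambda$, we have $\nu g\le\Lambda'$. Let $\theta_i^+$ be the new rating after the distorted report.
\begin{itemize}
\item If $y\le g\theta_i^*$, then $\theta_i^+\le\Lambda'\theta_i^*$ directly. If $x\le g\theta_i^*$, then $\theta_i^+\le\nu x\le\Lambda'\theta_i^*$.
\item If $y\ge\theta_i^*/g$, then $\theta_i^+/\theta_i^*\ge(1-\mu)/\Lambda+\mu/(\nu g)\ge1/\Lambda'$ by convexity. If $x\ge\theta_i^*/g$, then $\theta_i^+\ge x/\nu\ge\theta_i^*/\Lambda'$.
\end{itemize}
Thus all new ratios lie in $[1/\Lambda',\Lambda']$. The weighted AM--GM inequality gives $\nu g\le\frac25\nu^{5/2}+\frac35\Lambda$, so
\[
\Lambda'-\nu^{5/2}\le(1-2\mu/5)(\Lambda-\nu^{5/2}).
\]
Induction from $\Lambda=\nu^{5/2}+\Lambda_0$ completes the proof. \hfill$\Box$

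\medskip
\emph{Proof of Theorem~\ref{thm:thr}:}
The function $\psi$ is continuous, nonincreasing and at most $r^{-2}$. It equals $r^{-3}$ at $1$ and vanishes on $[r,\infty)$. The product $z\psi(z)$ is nonincreasing for $z\ge1/r$.

\emph{Part 1, workloads.} For $\theta_j>0$,
\[
\sum_{i\ne j}m_{ij}=\frac1{\theta_j}\int_0^\infty\sum_{i\ne j:\ \theta_i>x}\psi(x/T_i)\,p_{ij}(x)\,dx .
\]
We split the levels $x$ into three sets.
\begin{itemize}
\item Suppose that $x<\theta_j$ and no rating lies in $[x,(1+\omega)x]$. If $n$ agents are rated above $x$, the sum has $n-1$ terms, each with $p_{ij}(x)=1/(n-1)$. These levels contribute at most $r^{-2}$.
\item Each rating excludes from the first set an interval of levels $x<\theta_j$ of length at most $\omega\theta_j$. The excluded levels contribute at most $r^{-2}N^2\omega=r^{-2}\varepsilon$.
\item If $x>\theta_j$, a nonzero term requires $T_i=\theta_j<\theta_i$ and $x<r\theta_j$. Only one agent $i$ can qualify, so these levels contribute at most $r^{-2}\varepsilon$.
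\end{itemize}
The total is at most $(1+2\varepsilon)/r^2\le1$.

\emph{Part 1, concavity and smoothness.} If $T_i=0$, then $V_i=0$. Otherwise $V_i$ is the integral from $0$ of
\[
s_i(x;\theta)=\psi(x/T_i)A_i(x;\theta),\qquad A_i(x;\theta)=\frac1\omega\int_1^{1+\omega}\bar a_i(\zeta x)\,d\zeta,
\]
where $\bar a_i(v)$ is the mean of $a_i(\theta_j)$ over $J_i(v)$. Raising $v$ removes the lowest ratings from $J_i(v)$, and these have the largest values of $a_i$. So $A_i$ and $s_i$ are nonincreasing in $x$, and the rule is desirable. Note also that $a_i(T_i)\le A_i\le b_i'(0)$.

Fix positive $x$ and $\theta$. For all but finitely many $\zeta$, the number $\zeta x$ differs from every rating. Near $(x,\theta)$, either $J_i(\zeta x)$ is then constant or $\bar a_i(\zeta x)=a_i(T_i)$. In both cases the integrand is continuous at $(x,\theta)$. By dominated convergence, the rule is smooth.

\emph{Part 1, box stability.} Take a positive box $B$ that is not a point. Call agent $j$ \emph{fixed} if $l_j=u_j$. Among the other agents, let $k$ have the largest $u_k$.

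\emph{Case 1: some fixed agent has rating at least $u_k$.} Then $T_k=\max_ju_j$ throughout $B$. If $T_k>u_k$, then for $\zeta>1$ the set $J_k(\zeta u_k)$ consists of fixed agents and is constant on $B$. If $T_k=u_k$, then $A_k(u_k;\theta)=a_k(T_k)$. Either way $s_k(u_k;\cdot)$ is constant on $B$, and concavity gives \eqref{eq:box} for $k$.

In the remaining cases $u_k=\max_ju_j$. Let $j\ne k$ have the largest $u_j$.

\emph{Case 2: $u_k\ge ru_j$.} Then $s_k(u_k;\theta)=0$ on $B$, so \eqref{eq:box} holds for $k$.

\emph{Case 3: $u_k<ru_j$.} Let $i\in\{j,k\}$ have the larger ratio $R=u_i/l_i$, so that $R>1$, and let $i'$ be the other agent of the pair. Take $\theta,\theta'\in B$, and let $T,T'$ be the corresponding values of $T_i$. Both lie in $[l_{i'},u_{i'}]$. Hence $T/T'\le R$ and $T'\le u_k\le ru_i$. At most one agent can be rated above $u_i$, so for $\zeta>1$ all members of $J_i(\zeta u_i)$ have the top rating $T_i$. It follows that
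\[
s_i(u_i;\theta)=\psi(u_i/T)\,a_i(T),\qquad s_i(l_i;\theta')\ge\psi(l_i/T')\,a_i(T').
\]
If $T\ge T'$, then $a_i(T)\le a_i(T')$ and $u_i/T\ge l_i/T'$, which gives \eqref{eq:box}. If $T<T'$, then $u_i/T>u_i/T'\ge1/r$. Since $z\psi(z)$ is nonincreasing in this range and $b_i$ is increasing,
\[
\frac{\psi(u_i/T)}{T}\,b_i(T)\le\frac{\psi(u_i/T')}{T'}\,b_i(T')\le\psi(l_i/T')\,a_i(T').
\]
Again \eqref{eq:box} holds.

Lemma~\ref{lem:pos} applies with $c_Q=r^{-3}\min_ia_i(Q)$. Theorem~\ref{thm:main} now gives part 1.

\emph{Part 2.} Let $v_i>0$ maximize $\mu b_i'(0)y-C_i(y)$ on $[0,\bar q_i]$. Then $C_i'(v_i)\le\mu b_i'(0)$, with equality if $v_i<\bar q_i$. Put $\gamma'=\gamma r^{-3}<1$. We claim that
\begin{equation}\label{eq:low}
\theta_i^*\ge\gamma'v_i\qquad\text{for all }i .
\end{equation}
First suppose that $\theta_i^*\le T_i$. All equilibrium ratings are at most $\bar q$, so $s_i(\theta_i^*;\theta^*)\ge\psi(1)a_i(\bar q)\ge\gamma'b_i'(0)$. If $\theta_i^*=\bar q_i$, the claim is clear. Otherwise \eqref{eq:down} and regularity give
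\[
C_i'(\theta_i^*)\ge\gamma'\mu b_i'(0)\ge\gamma'C_i'(v_i)\ge C_i'(\gamma'v_i).
\]
If instead $\theta_i^*>T_i$, apply the case just proved to another agent of the same type, whose rating is lower. This proves \eqref{eq:low}.

Now let $\theta$ be any CE of any desirable rule, and put $\pi_i=C_i'(\theta_i)/(\mu b_i'(0))$. We have $\theta_i-\theta_i\pi_i/4\le v_i$. This is clear if $\theta_i\le v_i$. If $\theta_i>v_i$, then $v_i<\bar q_i$, so regularity gives $\pi_i\ge\theta_i/v_i$, and $\theta_i-\theta_i^2/(4v_i)\le v_i$. By \eqref{eq:budget}, $\sum_i\theta_i\pi_i\le\sum_i\theta_i$. Summing over $i$ yields $\frac34\sum_i\theta_i\le\sum_iv_i$. Together with \eqref{eq:low}, this proves part 2.

\emph{Part 3.} Let $b_i(v)=v$. At the profile $c\mathbf 1$ with $c>0$, anonymity makes all $m_{ij}$ with $i\ne j$ equal. Hence $V_i(c;c\mathbf 1)\le c$, and the common left derivative $p(c)=\partial^-V_i(c;c\mathbf 1)$ lies in $[0,1]$.

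Suppose that $p(c)=0$ for all $c>0$, and fix any population of identical agents with quadratic costs. With full simultaneous updates, equal ratings stay equal, and by \eqref{eq:up} they never rise. Since $\OPT>0$ by part 1, a small enough common initial rating proves the claim.

Otherwise fix $c$ with $p=p(c)>0$. Take $2n$ \emph{small} agents with capacity $c$ and $C'(y)=\xi\mu py/c$, and $n$ \emph{large} agents with capacity $2c$ and $C'(y)=\mu py/c$. By \eqref{eq:up} and \eqref{eq:down}, $c\mathbf 1$ is a CE. The run started there has total rating $3nc$ forever.

It remains to bound $\OPT$ from below. Put $g=2-\xi$, and let $\theta_i^\dagger$ be $c$ for small agents and $gc$ for large ones. Define a matrix $P$ with column sums $1$ as follows. A small reviewer spreads weight $\xi$ evenly over the other small agents and weight $1-\xi$ evenly over the large agents. A large reviewer spreads all its weight evenly over the other large agents. The rule $m_{ij}=P_{ij}\min\{1,\theta_i/\theta_i^\dagger\}$ is desirable with $M=1$ and calibration products. By \eqref{eq:up} and \eqref{eq:down}, $\theta^\dagger$ is a CE of this rule if
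\[
\theta_i^\dagger C_i'(\theta_i^\dagger)\le\mu\sum_jP_{ij}\theta_j^\dagger\qquad\text{for all }i.
\]
For a small agent this reads $\xi p\le\xi$. For a large agent it reads $pg^2\le g+2(1-\xi)$, which holds because $p\le1$ and $g^2-g=g(1-\xi)\le2(1-\xi)$. Hence $\OPT\ge(4-\xi)nc$. \hfill$\Box$

\end{document}
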